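# Sharp Limits of Physics-Enhanced Residual Learning Across Accuracy Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Physics-Enhanced Residual Learning (PERL) fits only the difference between a target and a physics model. Its existing theory predicts a parameter saving of $L_g/L_r$, the ratio of the Lipschitz constants of target and residual, at every accuracy. We ask how much a single physics model can save at $m$ well-separated accuracies.

**Methodology:** The average slopes of a physics model at successive scales form a bounded martingale. We use this to bound the saving of every physics model. We then construct matching examples, whose slope is a majority vote of oscillations at $m$ scales.

**Implications:** Let $K=L_g/L_r-1$. On an interval, the best parameter saving for two-layer ReLU networks is $1+K(\sqrt{2/\pi}+o(1))/\sqrt m$ in uniform error and $1+\Theta(K/\sqrt m)$ in $L^1$ error. Against the best deterministic learner without physics, the best saving in noiseless samples is $1+K(\sqrt{12/(5\pi)}+o(1))/\sqrt m$ in mean squared error. In dimension $d$, the sample saving has order $1+K^2\log(em)/m$ for $d=2$ and $1+K^d/m$ for $d\ge3$.

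## 1 Introduction

A common way to combine a physics model with a neural network (NN) is to let the network correct the model's output. Long et al. (2025) developed this design for trajectory prediction under the name PERL. Liang et al. (2025) explained its advantages by assuming that the residual has a smaller Lipschitz constant than the target. Their parameter count is proportional to this constant, so it suggests the same saving at every tolerance.

That argument compares two Lipschitz balls. It lets the hardest target, and hence the physics model, change with the tolerance. In practice the physics model stays fixed while the demanded accuracy grows. To be valuable at a given tolerance, it must oscillate at the corresponding scale, and a function of bounded slope cannot oscillate strongly at many scales. This paper quantifies that restriction.

### 1.1 Parameter size

Theorem 1 of Liang et al. (2025) shows that $\lceil L/(4\varepsilon)\rceil$ linear segments approximate any $L$-Lipschitz function on $[0,1]$ within $L^1$ error $\varepsilon$. It also asserts that this count is exact, using a linear function as the witness. A linear function needs only one segment, and we show that the true constant is smaller than $1/4$.

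Classical spline theory (see DeVore, 1998) implies that one fixed Lipschitz function has error $o(1/n)$ with $n$ segments, with square summability across scales. Some decay of the saving is therefore expected. However, approximating the physics model and the residual separately only bounds the saving by $1+O(m^{-1/4})$. The correct exponent and the sharp constant require a joint approximation.

### 1.2 Error bound

Optimal recovery of a Lipschitz ball from point values is classical (see Krieg and Ullrich, 2026). Laitinen Imanov et al. (2026) bound the sample saving of kernel residual learning through a ratio of norms. Doumèche (2026) shows that a fixed imperfect differential-equation prior eventually improves the minimax risk by at most a constant factor. These results concern one sample size at a time. Superefficiency at individual functions (Brown et al., 1997) is the closest statistical phenomenon. We know of no earlier sharp bound on the saving that one model can give at several sample sizes.

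### 1.3 Bounded martingales

Mertens and Zamir (1977) proved that the maximal expected variation of an $m$-step martingale in $[-1,1]$ started at $0$ is asymptotic to $\sqrt{2m/\pi}$. De Meyer (1998) explained this through duality and the central limit theorem. Lemmas 1 and 2 below are versions of their argument and are not new.

In summary, our contribution is to reduce the parameter and sample savings of PERL to such martingale problems, with matching constructions, and to show that a different law governs samples in higher dimensions. Section 2 defines the savings. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology Review

**Table 1: Notation list**

| Symbol | Meaning |
|---|---|
| $\Omega=[0,1]^d$ | State space, with $d=1$ unless stated otherwise |
| $B_L$ | The $L$-Lipschitz functions $\Omega\to\mathbb R$ |
| $g=p+r$ | Target, physics model and residual |
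| $K$ | $L_g/L_r-1$ |
| $\Gamma_q(m)$, $\Delta_{q,d}(m)$ | Best parameter gain and best error gain at $m$ levels |
| $\tau$ | The tent $\tau(t)=\min(t,1-t)$ on $[0,1]$ |

### 2.1 Lipschitz constant reduction

Following Liang et al. (2025), we assume $L_r<L_g$, and we normalize $L_r=1$. The physics model $p$ is fixed, and the residual is any member of $B_1$. All targets $p+r$ are $L_g$-Lipschitz exactly when $p\in B_K$. If the assumption is known for only one target, our upper bounds apply with $K=L_g/L_r+1$.

### 2.2 Gain of a fixed physics model

On an interval, two-layer ReLU networks are the continuous piecewise linear functions. The least number of neurons equals the number of segments up to one. Let $P_q(p,\varepsilon)$ be the least $N$ such that each $g\in p+B_1$ is within $L^q$ distance $\varepsilon$ of such a function with at most $N$ segments. The breakpoints may depend on $g$.

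A pure NN needs $P_q(p,\varepsilon)$ segments, and PERL needs $P_q(0,\varepsilon)$. Define

$$
G_q(p,\varepsilon)=\frac{P_q(p,\varepsilon)}{P_q(0,\varepsilon)},\qquad
\Gamma_q(m)=\lim_{R\to\infty}\ \sup_{(\varepsilon_j)}\ \sup_{p\in B_K}\ \min_{1\le j\le m}G_q(p,\varepsilon_j),
$$

where $\varepsilon_0=1$ and $0<\varepsilon_j\le\varepsilon_{j-1}/R$.

A *learner* $\mathcal A=(\mathcal A_n)$ is a sequence of deterministic algorithms. The algorithm $\mathcal A_n$ observes exact values of $g$ at $n$ adaptively chosen points and outputs any function. It may know $K$, but not $p$. Put

$$
\operatorname{err}_n(\mathcal A,p)=\sup_{g\in p+B_1}\|g-\mathcal A_n(g)\|_q,\qquad e_n=\inf_{\mathcal A}\operatorname{err}_n(\mathcal A,0).
$$

PERL can subtract $p$, so its optimal error is $e_n$. Nearest-neighbor prediction on a grid, together with the targets $\pm\operatorname{dist}(\cdot,X)$ for a query set $X$, gives $e_n=\|\tau\|_q/n$ for $d=1$ and $e_n\asymp n^{-1/d}$ in general. Define

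$$
\Delta_{q,d}(m)=\inf_{\mathcal A}\ \lim_{R\to\infty}\ \sup_{(n_j)}\ \sup_{p\in B_K}\ \min_{1\le j\le m}\frac{\operatorname{err}_{n_j}(\mathcal A,p)}{e_{n_j}},
$$

where $n_0=1$ and $n_j\ge Rn_{j-1}$. An error gain $\Delta$ corresponds to a sample saving of $\Delta$ for $d=1$, and of order $\Delta^d$ in general.

## 3 Theoretical Limits of PERL

We use two martingale facts, proved in Appendix A.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be martingale differences with $|\xi_j|\le2$ and conditional variances at most $s^2$, where $1\le s\le2$. For an absolute constant $C$,*

$$
\mathbb E\Big|\sum_j\xi_j\Big|\le\min\Big\{s\sqrt m,\ s\sqrt{2m/\pi}+C\log(em)\Big\}.
$$

**Lemma 2.** *Let $\eta_1,\dots,\eta_m$ be independent copies of a symmetric, finitely valued variable $\eta$ with variance $s^2$, and let $S_m$ be their sum. For odd nondecreasing $\Psi:\mathbb R\to[-1,1]$, put $M_0=0$ and*

$$
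M_j=\mathbb E[\Psi(S_m)\mid\eta_1,\dots,\eta_j],\qquad a_j=\mathbb E[(M_j-M_{j-1})\eta_j\mid\eta_1,\dots,\eta_{j-1}].
$$

*Then $a_j\ge0$. If $\eta=\pm1$, then $M_j-M_{j-1}=a_j\eta_j$ and $\mathbb E|S_m|\ge\sqrt{m/3}$. Moreover:*

*(a) If $\Psi=\operatorname{sign}$, then $\mathbb Ea_j=\mathbb E|S_m|/m$.*

*(b) If $\Psi(x)$ is $x/(\delta\sqrt m)$ clipped to $[-1,1]$, then $a_j\le s^2/(\delta\sqrt m)$ and $\mathbb Ea_j\ge\mathbb E|S_m|/m-\delta/(4\sqrt m)$. For fixed $K$, $\delta$ and $\theta\in(0,1)$, uniformly in $j$,*

$$
\|1+Ka_j\|_\theta\ge1+\frac K{\sqrt m}\Big(s\sqrt{2/\pi}-\frac\delta4-o(1)\Big).\tag{1}
$$

### 3.1 The number of parameters

Our first theorem treats uniform error. The proof is in Appendix B.

**Theorem 1.** *We have $\Gamma_\infty(1)=L_g/L_r$. For all $m$,*

$$
1+\frac K{\sqrt{3m}}\le\Gamma_\infty(m)\le1+\frac K{\sqrt m}.
$$

*As $m\to\infty$,*

$$
\Gamma_\infty(m)=1+\frac K{\sqrt m}\Big(\sqrt{2/\pi}+o(1)\Big).
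$$

Liang et al. (2025) measure error in $L^1$. In that metric we do not know the worst residuals explicitly, but the order of $\Gamma_1(m)-1$ can still be determined. The proof is in Appendix C.

**Theorem 2.** *(i) There is an absolute constant $c_*\in[1/32,1/4)$ such that $P_1(0,\varepsilon)=c_*/\varepsilon+O(1)$.*

*(ii) There is an absolute constant $C$ such that, for all $K$ and $m$,*

$$
1+\frac K{10\sqrt m}\le\Gamma_1(m)\le1+\frac{CK}{\sqrt m}.
$$

These theorems also control tolerances that are not separated.

**Proposition 1.** *Let $q\in\{1,\infty\}$, $p\in B_K$ and $t>0$. The set $\{\varepsilon\le1:G_q(p,\varepsilon)\ge1+t\}$ is covered by $1+O(K^2/t^2)$ intervals of the form $[\varepsilon/R,2\varepsilon]$, where $R$ depends only on $K$ and $t$. In particular, $\limsup_{\varepsilon\to0}G_q(p,\varepsilon)\le1$.*

Thus no fixed Lipschitz physics model gives a lasting constant-factor parameter saving over the residual class.

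#### 3.1.1 Example

The extremal model in Theorem 1 has slope

$$
p'=K\operatorname{sign}(\eta_1+\dots+\eta_m),
$$

where $\eta_j$ is a square wave whose local period is of order $\varepsilon_j$. The hard residual at level $j$ has slope $\eta_j$. The limiting gain is $1+K\,\mathbb E|S_m|/m$ at every level. Table 2 compares it with the bound for all models.

**Table 2: Parameter gain in uniform error when $L_g/L_r=5$**

| Levels $m$ | Majority model | Upper bound |
|---|---|---|
| 1 | 5 | 5 |
| 3 | 3 | 3.31 |
| 9 | 2.09 | 2.34 |
| 25 | 1.64 | 1.80 |

### 3.2 Error bound

#### 3.2.1 One dimension

For samples we obtain the sharp constant in every $L^q$ norm. The proof is in Appendix D.

**Theorem 3.** *Fix $K$ and $1\le q<\infty$. As $m\to\infty$,*

$$
\Delta_{q,1}(m)=1+\frac K{\sqrt m}\left(\sqrt{\frac{4(q+1)}{\pi(2q+1)}}+o(1)\right).
$$

*Linear interpolation at equally spaced points attains this constant. In contrast, $\Delta_{\infty,1}(m)=L_g/L_r$ for every $m$.*

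The constant is $\sqrt{8/(3\pi)}$ for $L^1$ error and $\sqrt{12/(5\pi)}$ for mean squared error. The full factor survives in uniform error because a single unobserved tent is enough to defeat a learner.

#### 3.2.2 Higher dimensions

For $d\ge2$, a physics model can hide from the sample points using steep slopes on a set of small volume. This changes the law. The proof is in Appendix E.

**Theorem 4.** *Let $d\ge2$ and $1\le q\le2$. With constants depending only on $d$,*

$$
\Delta_{q,d}(m)\asymp1+K\omega_d(m),\qquad
\omega_d(m)=\begin{cases}\sqrt{\log(em)/m},&d=2,\\ m^{-1/d},&d\ge3.\end{cases}
$$

## 4 Conclusion

We determined how much of PERL's advantage one physics model can retain across accuracy levels.

- **Number of parameters.** The factor $L_g/L_r$ is attainable at one level. At $m$ levels, the best excess over one is of order $K/\sqrt m$, with sharp constant $\sqrt{2/\pi}$ in uniform error.
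- **Sample size.** On an interval, the same decay holds with an explicit sharp constant for every $q<\infty$. It is slower in higher dimensions.

The results concern the worst residual in a Lipschitz ball, so they do not exclude larger savings for particular residuals. The value of $c_*$ and the sharp constant for $\Gamma_1$ remain open. We have not treated noisy samples, randomized learners or the convergence of gradient descent.

## Appendix A: Proofs of Lemmas 1 and 2, and common tools

**Proof of Lemma 1.** The first bound follows from orthogonality. For the second we use Lindeberg's replacement method. Let $Z$ be standard normal and $U_t(x)=\mathbb E|x+\sqrt tZ|$. Then $U_t(x)\ge|x|$, $U_t''\ge0$ and $|U_t'''|\le1/t$. Comparing Taylor expansions gives

$$
\mathbb E[U_t(x+\xi_j)\mid\text{past}]\le\mathbb EU_t(x+sZ)+C/t=U_{t+s^2}(x)+C/t.
$$

Replace $\xi_m,\dots,\xi_1$ in turn, with $t=s^2,\dots,ms^2$. The result follows from $U_{(m+1)s^2}(0)=s\sqrt{2(m+1)/\pi}$. ∎

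**Proof of Lemma 2.** Given the past, $M_j=F(\eta_j)$ for a nondecreasing $F$, so $a_j=\operatorname{Cov}(F(\eta),\eta)\ge0$. In case (b), $F$ is $1/(\delta\sqrt m)$-Lipschitz, which gives the upper bound on $a_j$. By exchangeability,

$$
\mathbb Ea_j=\mathbb E[\Psi(S_m)\eta_j]=\mathbb E[S_m\Psi(S_m)]/m.
$$

This proves (a). In case (b), use $|x|-x\Psi(x)\le\delta\sqrt m/4$. Since $a_j=O(m^{-1/2})$, we have $\|1+Ka_j\|_\theta=1+K\mathbb Ea_j+O(1/m)$, and the central limit theorem gives (1).

If $\eta=\pm1$, every function of $\eta$ is affine. The bound on $\mathbb E|S_m|$ then follows from Hölder's inequality and $\mathbb ES_m^4\le3m^2$. ∎

**Building a physics model.** Start with the partition $\mathcal P_0=\{[0,1]\}$. At step $j$, split the cells of $\mathcal P_{j-1}$ into intervals called *blocks*. Choose a step function $\eta_j$ that has the law of $\eta$ on each block. Let $\mathcal P_j$ refine the blocks into intervals on which $\eta_j$ is constant.

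The $\eta_j$ are independent under Lebesgue measure. With $M_j$ from Lemma 2, define

$$
p_j(x)=K\int_0^xM_j,\qquad p=p_m.
$$

Then $p_j\in B_K$, and $p_{j-1}$ is affine and $a_j$ constant on each cell of $\mathcal P_{j-1}$. The functions $p_{j-1},\dots,p_m$ agree at the endpoints of the blocks of step $j$. Consequently,

$$
\|p-p_j\|_\infty\le K\cdot(\text{length of the longest block of step }j+1).\tag{2}
$$

**Separating scales.** Suppose $h_0=1$ and $h_j\le h_{j-1}/R$. Put $H_0=1$, and let $H_j$ be the largest power of two not exceeding $h_j/\sqrt R$. Both $H_j/h_j$ and $h_j/H_{j-1}$ tend to zero as $R\to\infty$.

For $p\in B_K$, let $p^{(j)}$ be its linear interpolant on the grid of step $H_j$. The functions $w_j=(p^{(j)}-p^{(j-1)})'$ are martingale differences of $p'$. Hence

$$
\|p-p^{(j)}\|_\infty\le KH_j/2,\qquad\sum_j\|w_j\|_2^2\le K^2.\tag{3}
$$

**Chord error.** Let $r\in B_1$, and let $u$ be $r$ minus its chord on $[0,1]$. For $1\le q<\infty$,

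$$
\|u\|_q\le\|\tau\|_q,\quad\text{with equality only if }r=\text{const}\pm\tau.\tag{4}
$$

Indeed, let $\alpha$ be the chord slope. On a component of $\{u\ne0\}$ of length $\ell$, the graph of $|u|$ lies under a triangle of height $(1-\alpha^2)\ell/2$. Thus $\|u\|_q^q\le(1-\alpha^2)^q\|\tau\|_q^q\sum\ell^{q+1}$, which gives (4).

## Appendix B: Proof of Theorem 1

Suppose that on an interval $f$ is affine plus a sawtooth with $2k$ legs, each rising or falling by more than $\varepsilon'+\varepsilon'$. Subtract the affine part from any approximant with uniform error at most $\varepsilon'$. Its increments over the legs alternate in sign, so it has at least $2k-1$ interior breakpoints. Together with equally spaced interpolation, this gives

$$
P_\infty(0,\varepsilon)=\frac1{2\varepsilon}+O(1).
$$

**Upper bound.** Let $I=[x,y]$ and $z=x+\theta|I|$. The chord error of $f$ at $z$ is $\frac12\int_If'\xi_{I,z}$, where $\xi_{I,z}$ equals $2(1-\theta)$ on $[x,z]$ and $-2\theta$ on $(z,y]$. This function has mean zero, is bounded by $2$, and satisfies

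$$
\int_I|\xi_{I,z}|=\int_I\xi_{I,z}^2=4\theta(1-\theta)|I|\le|I|.
$$

Every $g\in p+B_1$ therefore has chord error on $I$ at most

$$
D(I)=\frac12\Big(|I|+\max_z\Big|\int_Ip'\xi_{I,z}\Big|\Big)\le\frac{(1+K)|I|}2.
$$

The quantity $D(I)$ is continuous in the endpoints of $I$.

Start with $\mathcal Q_0=\{[0,1]\}$. Cut each cell of $\mathcal Q_{j-1}$, from left to right, into *full* intervals with $D=\varepsilon_j$ and at most one remainder with $D\le\varepsilon_j$. On a full interval let $\xi_j=\pm\xi_{I,z}$, with $z$ and the sign chosen so that $2\varepsilon_j=|I|+\int_Ip'\xi_j$. On remainders let $\xi_j=0$. Obtain $\mathcal Q_j$ by also cutting each full interval at its point $z$.

We have $\#\mathcal Q_j\le\#\mathcal Q_{j-1}+(1+K)/\varepsilon_j$. For $R\ge2$ this gives $\#\mathcal Q_j\le2(1+K)/\varepsilon_j$. Interpolating on the full intervals and remainders yields

$$
2\varepsilon_jP_\infty(p,\varepsilon_j)\le1+\int_0^1p'\xi_j+\frac{4(1+K)}R.
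$$

The $\xi_j$ are martingale differences for $(\mathcal Q_j)$ with conditional variances at most $1$. Since $|p'|\le K$,

$$
\min_j\int_0^1p'\xi_j\le\frac Km\,\mathbb E\Big|\sum_j\xi_j\Big|.
$$

Lemma 1 gives both upper bounds on letting $R\to\infty$.

**Lower bound.** Use the construction of Appendix A with $\eta=\pm1$ and $\Psi=\operatorname{sign}$. Fix $\rho>0$. On a cell $I\in\mathcal P_{j-1}$, put $A_I=1+Ka_j$ and use

$$
k_I=\left\lfloor\frac{A_I|I|}{4(1+\rho)\varepsilon_j}\right\rfloor
$$

equal blocks. Let $\eta_j$ be $1$ on the first half of each block and $-1$ on the second, and let $r_j'=\eta_j$.

On $I$, the function $p_j+r_j$ is affine plus a sawtooth with $2k_I$ legs of height at least $2(1+\rho)\varepsilon_j$. By (2), a small enough $\varepsilon_{j+1}$ ensures $\|p-p_j\|_\infty<\rho\varepsilon_j$. Hence

$$
P_\infty(p,\varepsilon_j)\ge\sum_I(2k_I-1)\ge\frac{1+K\mathbb Ea_j}{2(1+\rho)\varepsilon_j}-3\,\#\mathcal P_{j-1}.
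$$

Choose each tolerance sufficiently small after the previous ones, and let $\rho\to0$. This gives $\Gamma_\infty(m)\ge1+K\,\mathbb E|S_m|/m$. Lemma 2 and the central limit theorem complete the proof. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

### C.1 A penalized cost

For $\lambda>0$ define

$$
J_\lambda(f;I)=\inf_{\hat f}\Big\{\int_I|f-\hat f|+\lambda\cdot\#\{\text{interior breakpoints of }\hat f\}\Big\},
$$

where $\hat f$ is continuous and piecewise linear. We omit $I$ when it is $[0,1]$. Adding an affine function to $f$ does not change the cost. For adjacent intervals, restriction and gluing by a steep ramp give

$$
0\le J_\lambda(f;I\cup I')-J_\lambda(f;I)-J_\lambda(f;I')\le2\lambda.\tag{5}
$$

If $f(x)=A\ell F(x/\ell)$ with $A\ell^2=\lambda$, then

$$
J_\lambda(f;I)=\lambda J_1(F;I/\ell).\tag{6}
$$

Let $V(T)$ be the supremum of $J_1(r;[0,T])$ over $1$-Lipschitz $r$. By (5), $V$ is superadditive and $V+2$ is subadditive. So $v=\lim V(T)/T$ exists, and

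$$
vT-2\le V(T)\le vT.\tag{7}
$$

A tent of length $T$ has $L^1$ distance $T^2/8$ from the affine functions. Thus $V(\sqrt8)\ge1$ and $v^2\ge1/8$.

By (4), the $L^1$ chord error on an interval of length $2$ is at most $1$, with equality only for tents. No function is a tent on both $[0,2]$ and $[1/2,5/2]$. By compactness, these two errors sum to at most $2-c$ for some $c>0$. Using the better of the grids $2\mathbb Z$ and $2\mathbb Z+1/2$ gives $v\le(2-c)/4+1/2<1$.

The next lemma is the key step. It shows that excess slope costs only in proportion to its integral.

**Lemma 3.** *For Lipschitz $f$ and $A>0$,*

$$
J_\lambda(f;I)\le v\sqrt{A\lambda}\Big(|I|+\frac{64}A\int_I(|f'|-A)_+\Big)+4\lambda.
$$

*Proof.* By (6), assume $A=\lambda=1$. Cut $I$ into windows of length $4/v$, the last possibly shorter. On a window $W$, put $b_W=\int_W(|f'|-1)_+$. Call $W$ *good* if the chord slope of $f$ lies in $[-1,1]$.

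On a good window, let $f_-\le f_+$ be the smallest and largest $1$-Lipschitz functions with the endpoint values of $f$. Then $f_--b_W\le f\le f_++b_W$. Clipping $f'$ to $[-1,1]$ and integrating gives a $1$-Lipschitz $f_0$ with $|f-f_0|\le b_W$. The function

$$
\tilde f=\min(\max(f_0,f_-),f_+)
$$

is $1$-Lipschitz, has the endpoint values of $f$, and satisfies $|f-\tilde f|\le b_W$.

On a bad window, let $\tilde f$ be the chord. If its slope exceeds $1$, then $\int_W(1-f')_+\le\int_W(f'-1)_+\le b_W$. So $f(x)-x$ has variation at most $2b_W$, and $|f-\tilde f|\le2b_W$. Slopes below $-1$ are symmetric. Altogether,

$$
\int_I|f-\tilde f|\le\frac8v\sum_Wb_W\le64v\sum_Wb_W.
$$

By (7), $\tilde f$ costs at most $v$ per unit length on each maximal run of good windows. A bad window costs only its two junctions. These cost at most $4$, which is $v$ times the length of a full window. Hence $J_1(\tilde f;I)\le v|I|+4$. ∎

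Let $\mathcal E_n(f)$ be the infimal $L^1$ error with at most $n$ breakpoints.

**Lemma 4.** *For Lipschitz $f$ on $[0,1]$, we have $\mathcal E_{n+4}(f)\le\sup_{\lambda>0}(J_\lambda(f)-\lambda n)$.*

*Proof.* The right side is nonnegative, so assume $\mathcal E_{n+2}>0$. We have $J_\lambda=\min_k(\mathcal E_k+\lambda k)$. The minimizers exceed $n+2$ for small $\lambda$ and equal $0$ for large $\lambda$. By continuity, some $\lambda$ has minimizers $k_1\le n+2\le k_2$.

Take approximants $f_1,f_2$ with errors within $\rho$ of $\mathcal E_{k_1},\mathcal E_{k_2}$. Add dummy breakpoints so that they have exactly $k_1$ and $k_2$. Use $f_2$ to the left of a point $x$ and $f_1$ to the right. As $x$ moves, the number of inherited breakpoints goes from $k_1$ to $k_2$ in steps of at most one. Choose $x$, not a breakpoint, at which it equals $n+2$.

Ignoring the jumps at $x$, this splice and the opposite splice have total cost at most $2J_\lambda+2\rho$. By (5), the opposite splice costs at least $J_\lambda-2\lambda$. The first therefore has error at most $J_\lambda-\lambda n+2\rho$. A steep ramp removes its jump using two more breakpoints. Let $\rho\to0$. ∎

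### C.2 Proof of part (i)

By (6) and (7),

$$
v\sqrt\lambda-2\lambda\le\sup_{r\in B_1}J_\lambda(r)\le v\sqrt\lambda.
$$

Lemma 4 gives $\mathcal E_{n+4}(r)\le v^2/(4n)$. Conversely, $\varepsilon+\lambda P_1(0,\varepsilon)\ge v\sqrt\lambda-2\lambda$. Taking $\sqrt\lambda=2\varepsilon/v$ gives $P_1(0,\varepsilon)\ge v^2/(4\varepsilon)-2$. So (i) holds with $c_*=v^2/4$. ∎

### C.3 Proof of part (ii)

**Upper bound.** Apply (3) with $h_j=\varepsilon_j$. Some $j$ has $\sigma:=\|w_j\|_1\le K/\sqrt m$. Put $A=1+\sigma$.

On each grid cell of length $H_{j-1}$, the function $p^{(j-1)}$ is affine. Apply Lemma 3 there to $f=p^{(j)}-p^{(j-1)}+r$, for which $(|f'|-A)_+\le|w_j|$. Gluing the cells gives, for every $r\in B_1$,

$$
J_\lambda(p+r)\le Y\sqrt\lambda+\frac{6\lambda}{H_{j-1}}+KH_j,\qquad Y=v\sqrt A\Big(1+\frac{64\sigma}A\Big).
$$

By Lemma 4, as $R\to\infty$,

$$
P_1(p,\varepsilon_j)\le\frac{Y^2}{4(\varepsilon_j-KH_j)}+\frac6{H_{j-1}}+O(1)=(1+o(1))\frac{Y^2}{4\varepsilon_j},
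$$

uniformly in $p$. Finally, $Y^2/v^2=A+128\sigma+4096\sigma^2/A\le1+4225\sigma$. Part (i) gives the upper bound.

**Lower bound.** Fix a large $T$. Piecewise linear functions with slopes $\pm1$ are uniformly dense among $1$-Lipschitz functions. By (7), one of them, $r_*$, satisfies $J_1(r_*;[0,T])\ge vT-3$. Extend it by reflection to period $2T$. Its derivative takes each sign on half of a period.

Use the construction of Appendix A with $\eta=\pm1$ and $\Psi$ from Lemma 2(b), with $\delta=1$. At step $j$ put

$$
Y=(v-3/T)\,\mathbb E\sqrt{1+Ka_j},\qquad\varepsilon'=(1+1/T)\varepsilon_j,\qquad\sqrt\lambda=2\varepsilon'/Y.
$$

On $I\in\mathcal P_{j-1}$, let $\ell=\sqrt{\lambda/(1+Ka_j)}$. Fill $I$ with as many blocks of length $2T\ell$ as fit, and let $\eta_j$ be a rescaled period of $r_*'$ on each. On the remaining block, let $\eta_j$ be $1$ on one half and $-1$ on the other. Let $r_j'=\eta_j$.

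By (6), each half-period contributes at least $\lambda(vT-3)$ to the cost of $p_j+r_j$. Summing with (5) gives

$$
J_\lambda(p_j+r_j)\ge Y\sqrt\lambda-O(\lambda),
$$

where the implied constant depends only on $T$ and $\#\mathcal P_{j-1}$. By (2), a small enough $\varepsilon_{j+1}$ ensures $\|p-p_j\|_1\le\varepsilon_j/T$. Then $\varepsilon'+\lambda P_1(p,\varepsilon_j)\ge J_\lambda(p_j+r_j)$, so

$$
P_1(p,\varepsilon_j)\ge\frac{Y^2}{4\varepsilon'}-O(1).
$$

Choose the tolerances successively small, and let $T\to\infty$. With the reverse Minkowski inequality, we get

$$
\Gamma_1(m)\ge\min_j\|1+Ka_j\|_{1/2}\ge1+K\min_j\|a_j\|_{1/2}.
$$

Since $a_j\le m^{-1/2}$,

$$
\|a_j\|_{1/2}\ge\sqrt m\,(\mathbb Ea_j)^2\ge\frac{(3^{-1/2}-1/4)^2}{\sqrt m}>\frac1{10\sqrt m}.\qquad∎
$$

### C.4 Proof of Proposition 1

Choose $m=1+O(K^2/t^2)$ with $\Gamma_q(m)<1+t$. For some $R=R(K,t)$, the set in question then contains no admissible sequence $\varepsilon_1,\dots,\varepsilon_m$.

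Start with $\varepsilon_0=1$. While the set has points at most $\varepsilon_{j-1}/R$, choose $\varepsilon_j$ among them, at least half their supremum. This stops after at most $m-1$ choices. The intervals $[\varepsilon_j/R,2\varepsilon_j]$, including $j=0$, cover the set. ∎

## Appendix D: Proof of Theorem 3

For $1\le q<\infty$, define

$$
\chi(t)=\frac{q+1}q\big(1-(2\tau(t))^q\big)\operatorname{sign}(1/2-t).
$$

This function is Lipschitz, antisymmetric about $1/2$, and bounded by $2$. Direct integration gives

$$
s_q^2:=\int_0^1\chi^2=\frac{2(q+1)}{2q+1}.
$$

The constant in Theorem 3 is $s_q\sqrt{2/\pi}$. Since $-\chi'=\tau^{q-1}/\|\tau\|_q^q$, every Lipschitz $y$ with $y(0)=y(1)=0$ satisfies

$$
\int_0^1y'\chi=\frac{\int_0^1y\,\tau^{q-1}}{\|\tau\|_q^q}\le\frac{\|y\|_q}{\|\tau\|_q}.\tag{8}
$$

### D.1 Upper bound

Let $\mathcal U\subset C[0,1]$ be the compact set of chord errors of functions in $B_1$. We claim that for each $\rho>0$ there is $C_\rho$ such that every $y$ as above with $\|y\|_\infty\le K$ satisfies

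$$
\max_{u\in\mathcal U}\frac{\|u+y\|_q^q}{\|\tau\|_q^q}\le1+q\Big|\int_0^1y'\chi\Big|+\rho\|y\|_\infty+C_\rho\|y\|_\infty^2.\tag{9}
$$

Put $\phi(x)=|x|^{q-1}\operatorname{sign}x$. Convexity gives $|u+y|^q\le|u|^q+qy\,\phi(u+y)$. A maximizer $u$ has $\|u\|_q\ge\|\tau\|_q-2\|y\|_\infty$. By (4) and compactness, it approaches $\{\pm\tau\}$ uniformly as $\|y\|_\infty\to0$. By dominated convergence, $\phi(u+y)$ then approaches $\{\pm\tau^{q-1}\}$ in $L^1$. With (8), this proves (9) for small $\|y\|_\infty$. Enlarging $C_\rho$ covers the remaining $y$.

Let $\mathcal A_n$ interpolate linearly on the grid of step $h=1/(n-1)$. Apply (3) with $h_j=1/n_j$. In this subsection, $o(1)$ refers to $R\to\infty$ and is uniform in $p$.

At level $j$, call a sampling cell *regular* if it lies within one grid cell of length $H_{j-1}$. The other cells have total length at most $h/H_{j-1}=o(1)$. Let $b_I\le K/2$ be the maximal chord error of $p$ on a sampling cell $I$, divided by $h$. On regular cells, (3) gives

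$$
b_I\le\frac1h\int_I|w_j|+\frac{KH_j}h.
$$

Hence the root mean square of the $b_I$ is at most $\|w_j\|_2+o(1)$.

On each regular cell, let $\xi_j$ be the rescaled copy of $\pm\chi$ for which $\int_Ip'\xi_j\ge0$. Let it be zero elsewhere. Average (9) over the cells and use $(1+x)^{1/q}\le1+x/q$ to obtain

$$
\frac{\operatorname{err}_{n_j}(\mathcal A,p)}{e_{n_j}}\le1+\int_0^1p'\xi_j+\rho\|w_j\|_2+C_\rho\|w_j\|_2^2+o(1).
$$

Replace $\xi_j$ by its averages over the grid cells of length $H_j$. Its total variation is $O(1/h)$, so this changes it by $O(H_j/h)=o(1)$ in $L^1$. The new functions are martingale differences, bounded by $2$, with conditional variances at most $s_q^2$. Averaging over $j$ and applying Lemma 1 and (3) gives

$$
\Delta_{q,1}(m)\le1+\frac K{\sqrt m}\Big(s_q\sqrt{2/\pi}+\rho\Big)+\frac{CK\log(em)+C_\rho K^2}m.
$$

Let $m\to\infty$, and then $\rho\to0$.

### D.2 Lower bound

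Fix any learner. Let $\bar\chi$ be obtained by averaging $\chi$ over $k$ equal subintervals, and let $\eta$ have the law of $\bar\chi$. This law is symmetric, and its variance tends to $s_q^2$ as $k\to\infty$. Use the construction of Appendix A with $\Psi$ from Lemma 2(b).

At step $j$, choose $n=n_j$ large. Let $X$ be the points that $\mathcal A_n$ queries on the target $p_{j-1}$. Form blocks by cutting $\mathcal P_{j-1}$ at $X$ and at a uniform grid with $\lceil\sqrt n\rceil$ cells. There are $N\le(1+o(1))n$ blocks.

Consider two continuations, indexed by a global sign. On each block $I$, let $\eta_j^\pm$ be the rescaled copy of $\pm\bar\chi$, and let $r_j^\pm=\pm\operatorname{dist}(\cdot,\partial I)$. Both targets $g_\pm=p_j^\pm+r_j^\pm$ agree with $p_{j-1}$ on $X$. The learner therefore gives the same output on both, and one has error at least $\|g_+-g_-\|_q/2$. Keep that continuation.

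Transfer $(g_+-g_-)/(2|I|)$ from a block $I$ to a function $y$ on $[0,1]$. The increments $M_j^\pm-M_{j-1}$ are constant on the $k$ subintervals, so their integrals against $\chi$ equal those against $\bar\chi$, namely $\pm a_j$. Also $\int\tau'\chi=1$. Thus $\int y'\chi=1+Ka_j$.

Put $\theta=q/(q+1)$. By (8) and Hölder's inequality,

$$
\Big\|\frac{g_+-g_-}2\Big\|_q^q\ge\|\tau\|_q^q\sum_I|I|^{q+1}(1+Ka_j)^q\ge\Big(\frac{\|\tau\|_q}N\,\|1+Ka_j\|_\theta\Big)^q.
$$

Later steps do not change the model on $X$, so they do not change this output. By (2), they change the target by at most $K/\sqrt{n_{j+1}}$, which can be made negligible compared with $1/n_j$. Hence

$$
\Delta_{q,1}(m)\ge\min_j\|1+Ka_j\|_\theta.
$$

Apply (1), and then let $\delta\to0$ and $k\to\infty$.

### D.3 Uniform error

Nearest-neighbor prediction from cell midpoints gives $\Delta_{\infty,1}(m)\le1+K$.

For the reverse bound, form blocks as in D.2, but change the model on only one block per step. Take a longest block $I$ outside the previously chosen ones. Those have total length at most $\sum_{i<j}n_i^{-1/2}=o(1)$, so $|I|\ge(1-o(1))/n_j$.

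Let $u$ be $\operatorname{dist}(\cdot,\partial I)$ on $I$ and zero elsewhere. Put $p_j^\pm=p_{j-1}\pm Ku$ and $r_j^\pm=\pm u$. The chosen blocks do not overlap, so $p_j^\pm\in B_K$. One sign forces error at least $(1+K)|I|/2$. Later steps change neither the target on $I$ nor the observed values. Since $e_n=1/(2n)$, the gain tends to $1+K$ at every level. ∎

## Appendix E: Proof of Theorem 4

Here $c$ and $C$ denote positive constants depending only on $d$.

**Upper bound.** Use multilinear interpolation on a grid of step $h\asymp n^{-1/d}$. On each cube it reproduces affine functions and does not increase the supremum norm. The residual contributes error at most $Ch$.

Subtract a constant from $p$, and extend it to a $CK$-Lipschitz function supported in a fixed ball. Put $H_0=1$ and $H_j=n_j^{-1/d}R^{-1/(2d)}$. Let $p^{(j)}$ be the Gaussian smoothing of $p$ at width $H_j$, and let $u_j=p^{(j)}-p^{(j-1)}$.

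The Fourier multipliers taking $p$ to the $u_j$ are nonnegative and sum to at most one. Therefore $\sum_j\|\nabla u_j\|_2^2\le CK^2$. Choose $j$ with $\|\nabla u_j\|_2\le CK/\sqrt m$.

As $R\to\infty$, we have $\|p-p^{(j)}\|_\infty\le CKH_j=o(h)$. The Hessian of $p^{(j-1)}$ is bounded by $CK/H_{j-1}$, so its interpolation error is also $o(h)$. It remains to treat $u_j$.

On a cube $Q$, a smooth function $u$ with mean $u_Q$ satisfies

$$
|u(x)-u_Q|\le C\int_Q|\nabla u(y)|\,|x-y|^{1-d}\,dy
$$

(Gilbarg and Trudinger, 2001, Lemma 7.16). Split this integral at distance $\rho h$, with $\rho=m^{-1/d}$. Use $|\nabla u_j|\le CK$ on the inner part and the Cauchy–Schwarz inequality on the outer part. Taking the root mean square over the grid cubes bounds the $L^2$ interpolation error of $u_j$ by

$$
Ch\left[K\rho+\|\nabla u_j\|_2\Big(\int_\rho^{\sqrt d}t^{1-d}\,dt\Big)^{1/2}\right]\le ChK\omega_d(m).
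$$

Since $q\le2$ and $e_n\asymp h$, the upper bound follows.

**Lower bound.** Taking $p=0$ gives $\Delta_{q,d}(m)\ge1$. It suffices to prove $\Delta_{q,d}(m)\ge cK\omega_d(m)$.

Fix a learner. We construct smooth functions $f_0=0,f_1,\dots,f_m$ with

$$
|\nabla f_j|\le1,\qquad\int_\Omega|\nabla f_j|^2\le\frac j{16m},\tag{10}
$$

and take $p=Kf_m$ and $r=0$.

Given $f_{j-1}$, let $U$ be the set of interior points where $|\nabla f_{j-1}|<1/2$, with all earlier query points removed. By (10) and Chebyshev's inequality, this open set has measure at least $3/4$. Choose a smooth $\zeta$ with values in $[0,1]$ and compact support in $U$, equal to $1$ on a set of measure at least $2/3$.

Take $n=n_j$ large, and let $X$ be the points that $\mathcal A_n$ queries on $Kf_{j-1}$. Put $h=c_0n^{-1/d}$. Let $\rho=(m\log(em))^{-1/2}$ if $d=2$, and $\rho=m^{-1/d}$ if $d\ge3$. Define $\varphi(0)=0$ and

$$
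\varphi'(t)=\tfrac14\min\{1,(\rho h/t)^{d-1}\}\ \text{ for }t<h,\qquad\varphi'(t)=0\ \text{ for }t>h.
$$

The function $u_0=\varphi(\operatorname{dist}(\cdot,X))$ is $1/4$-Lipschitz. Direct integration gives

$$
\varphi(h)\ge\frac{h\,\omega_d(m)}8,\qquad
\int_{\mathbb R^d}|\nabla u_0|^2\le Cn\int_0^h\varphi'(t)^2t^{d-1}\,dt\le\frac{Cc_0^d}m.
$$

Fix $c_0=c_0(d)$ so that the last bound is at most $1/(32m)$ and the balls of radius $h$ around $X$ have total measure at most $1/6$.

Let $u$ be a sufficiently fine mollification of $(u_0-\varphi(h)/4)_+$. It satisfies the same gradient bounds, vanishes on $X$, and lies in $[0,h]$. Outside those balls it is at least $\varphi(h)/2$. Hence $\|\zeta u\|_1\ge\varphi(h)/4$.

Set $f_j=f_{j-1}\pm\zeta u$. With $f_{j-1}$ and $\zeta$ fixed and $n\to\infty$,

$$
|\nabla(\zeta u)|\le\tfrac14+O(h),\qquad\int|\nabla(\zeta u)|^2\le\frac1{32m}+O(h).
$$

Integration by parts gives $\int\nabla f_{j-1}\cdot\nabla(\zeta u)=O(h)$. So both signs satisfy (10) for large $n$.

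Both signs produce the same observations. One therefore forces an $L^q$ error of at least $K\varphi(h)/4\ge cK\omega_d(m)\,n_j^{-1/d}$. Keep that sign. Later increments vanish on $X$, and they are uniformly as small as we wish when the later sample sizes are large. At least half of this error thus persists for $Kf_m$, at all $m$ levels simultaneously. ∎
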